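# Near-Optimal Online Learning of Any-to-Any Path Loss Maps with an Unknown Window Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any-to-any (A2A) path loss maps are usually modeled by integrating a spatial loss field against an elliptical window function. When both are unknown the learning problem is non-convex, and existing online algorithms are only known to approach stationary points. In this paper, we give a polynomial-time online algorithm that converges to the map itself. We assume a planar area, bounded shadowing, Gaussian noise of variance $\sigma^2$, and independent links whose density is bounded above and below on the accessible links. The error is measured in the interior of that set. With $P$ pixels and $n$ links, the squared error is $P/n$ up to logarithmic factors, plus the errors due to resolution and model mismatch. No nominal window, initial guess, sparsity or incoherence is needed. For tomographic maps of Sobolev smoothness $\gamma\ge3/2$, with field and window of polynomially bounded size, the algorithm attains the minimax rate $(\sigma^2/n)^{\gamma/(\gamma+1)}+n^{-2\gamma/3}$ up to logarithmic factors. Revealing the window does not improve this worst-case rate. Without the window, Kriging and all other linear estimators are polynomially slower. The proof rests on an explicit transform that makes these maps block low-rank, whatever the window.

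## I. Introduction

Vehicles and machines that communicate directly need to know the path loss between arbitrary pairs of positions. A map with $P$ pixels has about $P^2$ such pairs, and only a small share of them can be measured. If a propagation model is trusted, the map is described by $P$ absorption values. If no model is trusted, all $P^2$ values have to be learned.

Gutierrez-Estevez, Kasparick, Cavalcante and Stańczak [1] proposed a hybrid of these options, in which the absorption and the propagation model are learned together from a stream of measurements. Their aim was to keep the economy of a model without depending on its correctness. This leaves a basic question open: how many additional measurements does it cost to learn the model, if the algorithm must run in polynomial time? We show that, in the worst case over Sobolev classes, the cost is at most a power of $\log n$.

### A. Prior Art

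The tomographic model expresses shadowing through a spatial loss field (SLF) and a window function [2]–[4]. With a fixed window, the SLF enters linearly and can be estimated by regularized least squares [3], [5]. Romero, Lee and Giannakis [6] introduced the blind problem, in which the window is also unknown. The closest work is [1], which lets the weights move in a ball of radius $r$ around a nominal model and establishes asymptotic convergence to stationary points. It does not bound the error of the map, and its experiments show that the choice of $r$ is critical.

Kriging [7] and transformer estimators [8] avoid the tomographic model. Error bounds have been derived for maps with fixed transmitters [9]–[11]. To our knowledge, no finite-sample guarantee is available for the blind A2A problem. Guarantees for blind deconvolution such as [12] rely on random subspaces and incoherence, which the link geometry does not provide.

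Several of our tools are borrowed. Singular value thresholding is analyzed as in [13], and the use of fresh batches to shrink a residual follows [14]. Removing a phase to expose low-rank blocks is the principle of butterfly algorithms [15], and a multiplier like ours appears in seismic velocity continuation [16]. That linear estimators can be suboptimal on non-convex classes is classical [17]. The new ingredient is a block structure that is common to all windows and has only about $P$ degrees of freedom.

### B. Contributions

The results below hold for the model of Section III, under Assumptions 1 and 2 and for large $n$.

1. We construct a transform under which every tomographic map is, after smoothing to the pixel scale and up to a negligible error, a collection of low-rank blocks (Proposition 1).
2. We propose a one-pass algorithm that starts from zero and has squared error $P/n$, up to logarithmic factors, resolution error and model mismatch. It competes with all windows at once, without a radius $r$. It also obeys the model-free bound $P^2/n$ when the model is wrong (Theorem 1).
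3. We determine the minimax rate for smoothness $\gamma\ge3/2$ and all noise levels $0\le\sigma\le1$, up to logarithmic factors. The algorithm attains it, and the lower bound holds even when the window is known (Theorem 2).
4. We prove that, with an unknown window, every linear estimator has worst-case squared error at least of order $(\sigma^2/n)^{\gamma/(\gamma+2)}+n^{-\gamma/2}$ (Theorem 2).

The guarantees concern the map in the interior of the sampled set of links. We do not claim to recover the SLF and the window separately. The logarithmic factors in our proofs are large, so the results describe scaling and not performance at a particular map size.

### C. Paper structure

Section II collects notation and known facts, and Section III states the problem. Section IV presents the algorithm, and Section V analyzes it. Section VI compares it with the best possible estimators.

## II. Mathematical Preliminaries

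We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $(-\pi,\pi]$. The norm $\|\cdot\|$ is the $L^2$ or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\boldsymbol\delta_z$ is the unit mass at $z$. The number of measurements $n$ is assumed large, and
$$L=\lceil\log n\rceil,\qquad \Lambda=L^{18}.$$
Positive constants $C,\kappa$ may change from line to line. They depend only on the fixed geometry, cutoff functions, density bounds and smoothness index. We write $X\lesssim Y$ if $X\le CL^{C'}Y$ with an absolute constant $C'$.

**Definition 1 (Negligible quantity).** A quantity is negligible if it is $O(n^{-A})$ for every fixed $A$.

**Definition 2 (Gevrey function).** A smooth function $F$ is Gevrey if $|\partial^\alpha F|\le C^{|\alpha|+1}\alpha!^2$ for all $\alpha$.

**Fact 1 (Gevrey calculus [18]).** Gevrey cutoffs and partitions of unity exist. The class is closed under products and under composition with analytic maps, with constants depending only on those of the constituents. If $F$ is periodic or compactly supported and $\|\partial^\alpha F\|_{L^1}\le BD^{|\alpha|}\alpha!^2$ for all $\alpha$, then $|\hat F(\omega)|\le CB\exp(-\kappa\sqrt{|\omega|/D})$.

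**Fact 2 (Bessel functions [19]).** For $l\in\mathbb Z$, integers $r\ge0$, $\lambda>0$ and $\operatorname{Re}\zeta>0$,
$$\frac1{2\pi}\int_{\mathbb T}e^{\mathrm il\nu+\mathrm ix\cos\nu}d\nu=\mathrm i^{|l|}J_{|l|}(x),\qquad \partial_x^rJ_0(\lambda\sqrt x)=\Big(-\frac\lambda2\Big)^r\frac{J_r(\lambda\sqrt x)}{x^{r/2}},$$
$$\int_0^\infty e^{-\zeta x}J_0(\lambda\sqrt x)\,dx=\zeta^{-1}e^{-\lambda^2/(4\zeta)}.\tag{1}$$
The Fourier transform of the unit disc and each of its derivatives are $O((1+|\boldsymbol\xi|)^{-3/2})$.

**Fact 3 (Singular value thresholding [20]).** The map $S_\lambda$ that replaces each singular value $x$ of a matrix by $\max(x-\lambda,0)$ is a proximal operator, hence non-expansive.

We use the following consequence. If $\|Z\|_{\rm op}\le\lambda$, Weyl's inequality gives $\operatorname{rank}S_\lambda(Y+Z)\le\operatorname{rank}Y$. Also $\|S_\lambda(Y+Z)-Y\|_{\rm op}\le2\lambda$. Therefore
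$$\|S_\lambda(Y+Z)-Y\|^2\le8\lambda^2\operatorname{rank}Y.\tag{2}$$

**Fact 4 (Matrix Bernstein inequality [21]).** Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|_{\rm op}\le B$. If $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have spectral norm at most $V$, then
$$\Pr\Big(\big\|\textstyle\sum X_i\big\|_{\rm op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\dfrac{x^2/2}{V+Bx/3}\Big).$$

**Fact 5 (Large sieve [22]).** If every arc of length $1/K$ contains at most $N$ of the points $\psi_i\in\mathbb T$, then $\sum_i|H(\psi_i)|^2\le CNK\|H\|^2$ for every trigonometric polynomial $H$ of degree at most $K$.

**Fact 6 (Hörmander's theorem [23]).** Let $\Phi\in C_c^\infty(\mathbb R^4\times\mathbb R^4)$. Let $\Psi$ be real and smooth, with $\det\partial_z\partial_\omega\Psi\ne0$ on the support of $\Phi$. For $k\ge1$, the operator with kernel $e^{\mathrm ik\Psi(z,\omega)}\Phi(z,\omega)$ has $L^2$ operator norm at most $C_{\Phi,\Psi}k^{-2}$.

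## III. System Model and Problem Statement

We scale lengths so that all terminals lie in the unit disc. A link is written $z=(\mathbf m,\theta,c)\in\mathbb T^4$, and its endpoints are $\mathbf x_{1,2}=\mathbf m\pm c(\cos\theta,\sin\theta)$. Its length is $d=2c$, and the path through a point $\mathbf x$ has length $\ell=|\mathbf x-\mathbf x_1|+|\mathbf x-\mathbf x_2|$.

The shadowing $s(z)$ is the path loss minus the free-space term. Its tomographic model is
$$s_{f,w}(z)=\int w(d,\ell)\,df(\mathbf x).\tag{3}$$
The SLF $f$ is any finite signed measure on $(-\pi,\pi)^2$, which covers continuous fields as well as the pixel sums of [1]. The window $w$ is any bounded Borel function that vanishes for $\ell>4$. The standard example is the normalized elliptical model with wavelength $0<\eta\le4$,
$$w_\eta(d,\ell)=d^{-1/2}\,\mathbf 1\{\ell\le d+\eta/2\}.\tag{4}$$

Measurements are available on a set $\mathcal D$ of links, for example links between road positions. We take $\mathcal D$ to be a finite union of closed boxes in $(\mathbf m,\theta,c)$, on which $c\ge c_0>0$. Windows are needed only for these link lengths. We observe
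$$\tilde s_i=s(z_i)+\sigma N_i,\qquad i=1,\dots,n,$$
where the links $z_i$ have an unknown density $p$ on $\mathcal D$, with $p_-\le p\le p_+$.

Fix a nonzero Gevrey function $0\le\chi\le1$ supported in $\mathcal D$. It can be chosen equal to one on any given compact subset of the interior of $\mathcal D$. The problem is to estimate
$$g=\chi s\quad\text{in }L^2(\mathbb T^4).$$

The true map $s$ need not satisfy (3). We compare it with the classes $\mathcal T_R$, $1\le R\le n$, of sums of $R$ maps (3), each with $\|f\|_{\rm TV}\|w\|_\infty\le n$.

Finally, fix a resolution $k\ge1$, and put $K=4k+1$ and $P=K^2\le n$. Let $\mathcal V$ be the space of trigonometric polynomials on $\mathbb T^4$ of degree at most $2k$ in each variable, and let $\Pi$ be the orthogonal projection onto it. The dimension of $\mathcal V$ is $P^2$, the number of pairs among $P$ pixels. The *resolution error* $\Delta$ is the distance from $g$ to the trigonometric polynomials of degree at most $k$ in each variable.

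## IV. Online Path Loss Learning

We first explain the idea. For fixed $(\theta,c)$, (3) is a convolution in $\mathbf m$. Its Fourier transform at $\boldsymbol\xi=\rho(\cos\varphi,\sin\varphi)$ is thus $\hat f(\boldsymbol\xi)$ times a function of $(\rho,\psi,c)$, where $\psi=\theta-\varphi$. This gives one rank-one matrix per radius $\rho$, and about $P^{3/2}$ parameters in total.

To reach $P$, different radii must share their parameters. Put $u=\cos^2\psi$. The ellipse with semi-minor axis $c\sqrt v$ contributes terms like $J_0(c\rho\sqrt{v+u})$. By (1), the transform of this term in $u$ depends on $\rho$ only through a chirp, and *the chirp does not depend on $v$*. It can therefore be removed without knowing the window.

### A. Addressing the angular dependence

Fix a real Gevrey function $h$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}h(\cdot-a)^2=1$. Put
$$h_a(u)=h\Big(\log\frac u{1-u}-a\Big),\qquad I_a=\Big\{u:\Big|\log\frac u{1-u}-a\Big|\le1\Big\}.$$
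The length $\delta_a<1$ of $I_a$ and its distance from $\{0,1\}$ are both comparable to $e^{-|a|}$. On each of the four quadrants of $\mathbb T$, the map $\psi\mapsto u$ is a bijection onto $(0,1)$. Define
$$e_{a,\tau}(\psi)=\delta_a^{-1/2}h_a(u)\,|du/d\psi|^{1/2}e^{\mathrm i\tau u}$$
on one quadrant and zero elsewhere. The index $a$ is understood to include the choice of quadrant. By Parseval's identity on each $I_a$, the functions with $\tau=2\pi q/\delta_a$, $q\in\mathbb Z$, form a Parseval frame of $L^2(\mathbb T)$.

We retain $|a|\le L^2$ and $|q|<Q_{\max}:=2^{\lceil\log_2k\rceil}\Lambda$. For each $a$ we split the retained $q$ into bands:

- the *base band* $|q|<\Lambda$;
- the *upper bands* $Q\le|q|<2Q$, for $Q=\Lambda,2\Lambda,4\Lambda,\dots$ below $Q_{\max}$. For these we put $T=Q/\delta_a$.

There are $O(L^3)$ bands, and $Q\le k\Lambda$ in every upper band.

For a bounded function $F$ on $\mathbb T^4$, let $\hat F(\boldsymbol\xi;\theta,c)=(2\pi)^{-1}\int e^{-\mathrm i\boldsymbol\xi\cdot\mathbf m}F\,d\mathbf m$. We define an array $EF$. Its rows are the $P$ points $\boldsymbol\xi\in\mathbb Z^2\cap[-2k,2k]^2$, with $\varphi=0$ at the origin. Its columns are the triples $(a,q,c')$ with $c'\in(2\pi/K)\mathbb Z\cap(-\pi,\pi]$. Its entries are
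$$(2\pi/K)^{1/2}\,\varpi\,\big\langle\hat F(\boldsymbol\xi;\varphi+\cdot\,,c'),\,e_{a,\tau}\big\rangle,\qquad \varpi=\begin{cases}1&\text{in a base band},\\ e^{-\mathrm ic'^2\rho^2/(4\tau)}&\text{in an upper band}.\end{cases}\tag{5}$$
The transform used by the algorithm is $U=E\Pi$. It also acts on measures.

### B. Addressing the block structure

A *block* consists of all columns of one band and the rows in one ring. For $i=0,1,\dots$, the rings are
$$i\le\rho<i+1\quad\text{(base band)},\qquad i\delta_aT^2\le\rho^2<(i+1)\delta_aT^2\quad\text{(upper band)}.$$
Empty blocks are omitted. A block in an upper band with $i\delta_a\ge\Lambda$ is called *inactive*, and all other blocks are *active*.

For a block $b$, let $D_b$ be its number of rows plus its number of columns. Put
$$\mu_b^2=\Lambda^2P\times\begin{cases}\text{the number of unit rings }j\le\rho<j+1\text{ that meet }b,& b\text{ active},\\ \text{the number of rows of }b,& b\text{ inactive}.\end{cases}$$

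### C. Algorithmic Solution

The links are processed in $L^2$ batches of size $M=\lfloor n/L^2\rfloor$. Put $\nu_b=\sqrt{D_b/M}+\mu_b/M$ and $\vartheta=1-p_-/p_+$. We use one of two threshold schedules.

- **Schedule A:** $\lambda_{b,t}=L^7\nu_b$.
- **Schedule B**, for a target accuracy $\varepsilon$: $\lambda_{b,t}=L^7(\sigma\nu_b+\varepsilon_t\mu_b/\sqrt M)$, where $\varepsilon_t=\max\{\varepsilon,\,4\pi^2(\frac{1+\vartheta}2)^t\}$.

Schedule B is meant for low noise, and it uses $\sigma$ and $p_-$.

Let $\mathcal C$ be the convex set of real $G\in\mathcal V$ with $|G|\le81$ on the uniform grid of $K^4$ points. Sampling on this grid is a multiple of a unitary map. The projection onto $\mathcal C$ therefore takes real parts of the grid values and clips them.

> **Algorithm 1.** Set $G_0=0$. For $t=0,\dots,L^2-1$:
>
> 1. For each of $M$ new links, compute $r_i=\chi(z_i)\tilde s_i-G_t(z_i)$. Under Schedule B, clip $r_i$ at $\pm(\sigma L+\sqrt M\varepsilon_t)$.
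> 2. Accumulate $\Pi V_t$, where $V_t=\mathbf 1_{\mathcal D}G_t+(p_+M)^{-1}\sum_ir_i\boldsymbol\delta_{z_i}$.
> 3. Apply $S_{\lambda_{b,t}}$ to each block $b$ of $UV_t$.
> 4. Apply $U^*$ and project onto $\mathcal C$ to obtain $G_{t+1}$.
>
> Output $\check G=G_{L^2}$.

### D. Complexity

We count arithmetic operations, omit logarithmic factors, and charge the usual cubic cost for a singular value decomposition. Each link costs $P^2$ operations and is then discarded.

The Fourier coefficients of $\mathbf 1_{\mathcal D}$ are explicit. The maps $U$ and $U^*$ use a precomputed table of about $P$ one-dimensional integrals $\langle e^{\mathrm ij\psi},e_{a,\tau}\rangle$. The array has $P$ rows and about $P$ columns, so the remaining work per batch is $P^3$. The total cost is $nP^2+P^3$, with memory $P^2$.

## V. Convergence Analysis

We make two assumptions.

**Assumption 1.** The links are i.i.d. in $\mathcal D$, with density satisfying $0<p_-\le p\le p_+$. The $N_i$ are independent standard Gaussian variables, independent of the links.

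**Assumption 2.** The map $s$ is Borel, $|s|\le1$ on $\mathcal D$, and $0\le\sigma\le1$.

For bounded shadowing, the second assumption is a choice of units. Our first lemma shows that the transform loses almost nothing.

**Lemma 1.** The following is true.

(i) For $j\in\mathbb Z$, $\tau\in\mathbb R$ and $\alpha\in\{0,1\}$,
$$|\langle e^{\mathrm ij\psi+\alpha u},e_{a,\tau}\rangle|\le C\exp\Big(-\kappa\sqrt{\delta_a|\tau|/(1+|j|)}\Big).$$

(ii) If $F$ has degree at most $2k$ in $c$, then $\|EF\|\le\|F\|$. Moreover, $\|U^*U-\Pi\|_{\rm op}$ is negligible.

*Proof.* (i) Write $\delta=\delta_a$. The inner product is the Fourier transform at $\tau$ of
$$\delta^{-1/2}h_a(u)\,(4u(1-u))^{-1/4}e^{\mathrm ij\psi(u)+\alpha u}.$$
The functions $\log\frac u{1-u}-a$, $\delta^{1/4}(4u(1-u))^{-1/4}$ and $\delta\psi'(u)$ are holomorphic and uniformly bounded within distance $\kappa\delta$ of $I_a$. In particular, $e^{\mathrm ij\psi}$ is bounded within distance $\kappa\delta/(1+|j|)$. By Cauchy's estimates and Fact 1, the $r$th derivative of the displayed function has $L^1$ norm at most $C(C(1+|j|)/\delta)^rr!^2$. Fact 1 gives the claim.

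(ii) The grid in $c$ integrates polynomials of degree $4k$ exactly, and $|\varpi|=1$. The first claim thus follows from Parseval's identity. With the full frame, $E$ would be an isometry on $\mathcal V$. It remains to bound the discarded energy of each of the $K$ functions $e^{\mathrm ij\psi}$, $|j|\le2k$. An index with $|a|>L^2$ carries energy $\int h_a^2\,d\psi\le C\delta_a^{1/2}$, and these terms sum to $O(e^{-L^2/2})$. For each other $a$, the indices $|q|\ge k\Lambda$ carry at most $Cke^{-\kappa\sqrt\Lambda}$ by (i). ∎

The next proposition is the central step. Fix a Gevrey function with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\mathcal K$ be the Fourier multiplier in $c$ given by its dilation by $k$. By Fact 1 and Poisson summation, the kernel of $\mathcal K$ satisfies
$$|\mathcal K(x)|\le Cke^{-\kappa\sqrt{k|x|}}\qquad(|x|\le5).\tag{6}$$

**Proposition 1.** For every $s'\in\mathcal T_R$ there is an array $Y$ such that $\|E\mathcal K(\chi s')-Y\|$ is negligible, uniformly in $s'$, and
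$$\operatorname{rank}Y_b\lesssim R\ \text{ for active }b,\qquad Y_b=0\ \text{ for inactive }b.$$

*Proof.* It suffices to treat $s'=s_{f,w}$. The array has polynomially many entries, so entrywise negligible errors can be ignored. The row $\boldsymbol\xi=0$ meets only active blocks and adds at most one to each rank. We therefore assume $\rho\ge1$.

*Step 1: separation of variables.* In the integral defining $\widehat{\chi s'}$, substitute $\mathbf m=\mathbf x-\mathbf y$. Here $\mathbf y$ is the rotation by $\theta$ of $c(\sqrt{1+v}\cos\nu,\sqrt v\sin\nu)$, with $v>0$ and $\nu\in\mathbb T$. Then $\ell=2c\sqrt{1+v}$ and
$$w\,d\mathbf y=(v+\sin^2\nu)\,W(v,c)\,dv\,d\nu,\qquad W(v,c)=\frac{c^2\,w(2c,2c\sqrt{1+v})}{2\sqrt{v(1+v)}}.$$
Only $c\in[c_0,1]$ and $c\sqrt{1+v}\le2$ contribute. Hence $v\le C$, $|\mathbf y|\le2$, and $\int|W|\,dv\le C\|w\|_\infty$.

Regard $\chi$ as zero for $|\mathbf m|>1$. The function $\chi(\mathbf x-\mathbf y,\theta,c)(v+\sin^2\nu)$ vanishes for $|\mathbf x|>3$. It is Gevrey in $(\mathbf x,\theta,\nu)\in\mathbb T^4$, uniformly in $(v,c)$. Expand it as
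$$\sum_{\boldsymbol\omega,j,l}\Phi_{\boldsymbol\omega jl}(v,c)\,e^{\mathrm i(\boldsymbol\omega\cdot\mathbf x+j\theta+l\nu)}.$$
By Fact 1, the terms in which some index exceeds $L^4$ in modulus have a negligible sum. There remain $O(L^{16})$ terms, with bounded coefficients. With $\hat f(\boldsymbol\xi)=\int e^{-\mathrm i\boldsymbol\xi\cdot\mathbf x}df$, we obtain, up to a negligible error,
$$\widehat{\chi s'}(\boldsymbol\xi;\varphi+\psi,c)=\sum_{\boldsymbol\omega,j,l}\hat f(\boldsymbol\xi-\boldsymbol\omega)e^{\mathrm ij\varphi}\int\Phi_{\boldsymbol\omega jl}\,W\,B(\rho,\psi)\,dv,$$
where
$$B(\rho,\psi)=\frac{e^{\mathrm ij\psi}}{2\pi}\int_{\mathbb T}e^{\mathrm il\nu+\mathrm ic\rho\operatorname{Re}(Ze^{\mathrm i\nu})}d\nu,\qquad Z=\sqrt{1+v}\cos\psi+\mathrm i\sqrt v\sin\psi.\tag{7}$$
An entry of $E\mathcal K(\chi s')$ is therefore $(2\pi/K)^{1/2}$ times
$$\sum_{\boldsymbol\omega,j,l}\hat f(\boldsymbol\xi-\boldsymbol\omega)e^{\mathrm ij\varphi}\iint\mathcal K(c'-c)\,\Phi_{\boldsymbol\omega jl}\,W\;\varpi\langle B,e_{a,\tau}\rangle\,dv\,dc.\tag{8}$$
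Since $|B|\le1$, (6) allows us to restrict to $|c-c'|\le L^4/k$.

The weights multiplying $\varpi\langle B,e_{a,\tau}\rangle$ in (8) have total mass $\lesssim n$. It thus suffices to prove two claims, up to uniformly negligible errors:

- On an inactive block, $\varpi\langle B,e_{a,\tau}\rangle$ vanishes.
- On an active block, it is a linear combination of at most $\Lambda^2$ functions of $\rho$ that depend only on the block and on $l$.

Indeed, (8) is then a sum of $O(L^{16}\Lambda^2)$ products of a function of the row and a function of the column.

*Step 2: base bands.* Here $\varpi=1$, and $\rho$ ranges over an interval of length one. In (7), $\rho$ multiplies a bounded quantity in the exponent. The Taylor polynomial in $\rho$ of degree $\Lambda$ therefore has negligible error.

*Step 3: an exact formula for the upper bands.* We have $|Z|^2=v+u$. Put $F(x)=J_0(c\rho\sqrt x)$. The first two identities in Fact 2 give
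$$B=(c\rho)^{-|l|}\,\Theta(\psi)\,F^{(|l|)}(v+u),\qquad\Theta=e^{\mathrm ij\psi}(-2\mathrm iZ')^{|l|},$$
where $Z'=\bar Z$ if $l\ge0$ and $Z'=Z$ otherwise. The trigonometric polynomial $\Theta$ does not depend on $\rho$. Its degree is at most $2L^4$, and the moduli of its coefficients sum to at most $C^{|l|}$.

Put $\Gamma(x)=\langle\Theta e^u,e_{a,x}\rangle$ and $\delta=\delta_a$. By Lemma 1(i),
$$|\Gamma(x)|\le C^{|l|+1}\exp\big(-\kappa\sqrt{\delta|x|/L^4}\big).$$
The inner product $\langle B,e_{a,\tau}\rangle$ pairs $F^{(|l|)}(v+u)$ with a smooth function compactly supported in $0<u<1$. Move the derivatives onto that function, apply Plancherel's identity to $e^{-x}F(x)\mathbf 1_{x>0}$ using (1), and integrate by parts again. This gives
$$\varpi\langle B,e_{a,\tau}\rangle=\frac{(c\rho)^{-|l|}}{2\pi}\int_{\mathbb R}\zeta^{|l|-1}e^{\zeta v}\,\Gamma(\tau-\tau')\,e^{-\beta\rho^2}d\tau',\tag{9}$$
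where
$$\zeta=1+\mathrm i\tau',\qquad\beta=\frac{c^2}{4\zeta}-\frac{c'^2}{4\mathrm i\tau},\qquad\operatorname{Re}\beta=\frac{c^2}{4|\zeta|^2}>0.$$

Set $x=\delta|\tau-\tau'|/L^4$. Both $1/\delta$ and $|\tau|$ are at most $e^{CL^2}$, so $|\zeta|\le e^{CL^2}(1+x)$. Also $|l|\le L^4$, and
$$\int_0^\infty(1+x)^{L^4}e^{-\kappa\sqrt x/2}dx\le e^{CL^5}.$$
Hence the integrand of (9), including the prefactor but omitting $e^{-\beta\rho^2}$, has $L^1$ norm at most $e^{CL^6}$. On the range $|\tau-\tau'|>\Lambda/\delta$ we have $\sqrt x>L^7$. That range contributes at most $e^{CL^6-\kappa L^7/2}$, and we discard it.

*Step 4: dependence on $\rho$.* On the remaining range, $|\tau-\tau'|\le\Lambda/\delta\le T$. Since $2\pi T\le|\tau|<4\pi T$, the modulus $|\zeta|$ is comparable to $T$. Therefore
$$\operatorname{Re}\beta\ge\frac\kappa{T^2},\qquad|\beta|\le\frac{C\Lambda}{\delta T^2}+\frac{CL^4}{kT}\le\frac{CL^4\Lambda}{\delta T^2},$$
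where the last step uses $\delta T=Q\le k\Lambda$.

On an inactive block, $\rho^2\ge\Lambda T^2$. Then $|e^{-\beta\rho^2}|\le e^{-\kappa\Lambda}$, and (9) is negligible.

On an active block, let $x_0=i\delta T^2$ be the lower limit of $\rho^2$. Then $|e^{-\beta x_0}|\le1$ and $|\beta(\rho^2-x_0)|\le CL^4\Lambda$. The first $\Lambda^2$ Taylor terms approximate $e^{-\beta(\rho^2-x_0)}$ within $e^{-\Lambda}$. Thus (9) is within $e^{CL^6-\Lambda}$ of a combination of the functions $\rho^{-|l|}(\rho^2-x_0)^r$, $0\le r<\Lambda^2$. This proves both claims. ∎

We now count the degrees of freedom and bound the effect of a single link. Let $X_b(z)$ be block $b$ of $U\boldsymbol\delta_z$.

**Lemma 2.** The following is true.

(i) $\sum_{b\text{ active}}D_b\lesssim P$, $\ \sum_{b\text{ active}}\mu_b^2\lesssim P^{3/2}$, and $\sum_b\mu_b^2\lesssim P^2$.

(ii) The matrices $\int X_bX_b^*\,dz$ and $\int X_b^*X_b\,dz$ have spectral norm at most $D_b$.

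(iii) $\|X_b(z)\|_{\rm op}\le\mu_b$ for all $z$.

*Proof.* (i) It suffices to treat one band. Its blocks have $P$ rows in total, which gives the third bound. Note that $\rho<3k$.

A base band has at most $3k$ blocks, each with at most $2\Lambda K$ columns. In an upper band each block has $2QK$ columns. Bounding a minimum by a geometric mean, the number of its active blocks is at most
$$1+\min\Big(\frac\Lambda{\delta_a},\frac{9k^2}{\delta_aT^2}\Big)\le1+\frac{3k\sqrt\Lambda}Q.$$
In both cases the active blocks have $\lesssim P$ columns in total, which gives the first bound. The rings are consecutive, so the numbers of unit rings they meet sum to at most $3k$ plus the number of active blocks. This sum is $O(k)$, which gives the second bound.

(ii) For every array $Y$ we have $|\langle U\boldsymbol\delta_z,Y\rangle|=|(U^*Y)(z)|$. Hence $\int|\langle U\boldsymbol\delta_z,Y\rangle|^2dz\le\|Y\|^2$. Apply this to a unit vector placed in one column of $b$, and sum over the columns. Then do the same with rows.

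(iii) Let $\mathsf D$ be the Dirichlet kernel of degree $2k$, with $\|\mathsf D\|^2=K/2\pi$. The entries of $X_b(z)$ are
$$(2\pi)^{-1}e^{-\mathrm i\boldsymbol\xi\cdot\mathbf m}\,(2\pi/K)^{1/2}\,\mathsf D(c'-c)\,\varpi\,\overline{(\mathsf D*e_{a,\tau})(\theta-\varphi)}.$$
Each row has squared norm at most $P$, which settles the inactive blocks.

For an active block, multiply $X_b(z)$ by a unit vector. The component $\boldsymbol\xi$ of the product has modulus $|H(\rho^2,\theta-\varphi)|$, where $H(x,\cdot)$ is a trigonometric polynomial of degree at most $2k$ that depends on $x$ only through $\varpi$. Cauchy–Schwarz in $c'$ and the frame property in $q$ give
$$\|H(x,\cdot)\|^2\le K,\qquad\|\partial_xH(x,\cdot)\|^2\le CK/T^2.$$
In a base band the derivative is zero.

On one unit ring, $x=\rho^2$ ranges over an interval $I$. In an upper band, activity gives $|I|\le C\sqrt\Lambda\,T$. For each angle,
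$$\sup_{x\in I}|H|^2\le\frac2{|I|}\int_I|H|^2dx+2|I|\int_I|\partial_xH|^2dx.$$
A sector of angle $1/K$ contains $O(1)$ lattice points of the ring. By Fact 5, the ring contributes at most $C\Lambda K^2$ to the squared norm of the product. Summing over the unit rings proves the claim. ∎

The next lemma shows that the thresholds dominate the sampling error
$$Z_t=UV_t-U\Big(\mathbf 1_{\mathcal D}G_t+\frac p{p_+}(g-G_t)\Big).$$

**Lemma 3.** Under Assumptions 1 and 2, condition on the batches before batch $t$. Under Schedule B, suppose also that $\|G_t-g\|\le\varepsilon_t$. Then, except with negligible probability, $\|(Z_t)_b\|_{\rm op}\le\lambda_{b,t}$ for all $b$.

*Proof.* Replace $N_i$ by $N_i\mathbf 1\{|N_i|\le L\}$. This keeps the mean zero and changes the data with negligible probability. Put $e=g-G_t$. The Lebesgue constant of trigonometric interpolation is $O(L)$ in each variable, so $G_t\in\mathcal C$ gives $|e|\le CL^4$.

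Let $(y_i,z_i)$ be i.i.d. with $|y_i|\le B$. Fact 4 and Lemma 2 show that, except with negligible probability,
$$\Big\|\frac1M\sum_i\big(y_iX_b(z_i)-\mathbb Ey_iX_b(z_i)\big)\Big\|_{\rm op}\le CL\,\frac{\min\{B\sqrt{D_b},\ \mu_b(\mathbb Ey_i^2)^{1/2}\}}{\sqrt M}+\frac{CL^2B\mu_b}M.\tag{10}$$
Under Schedule A, $\mathbb E[r_i\mid z_i]=e(z_i)$. The claim follows from (10) with $y_i=r_i$ and $B=CL^4$.

Under Schedule B, write $r_i=\sigma\chi(z_i)N_i+y_i$. By (10), the first summand contributes at most $C\sigma L^3\nu_b$. Clipping is monotone and non-expansive, and it leaves $\sigma\chi(z_i)N_i$ unchanged. It follows that:

- $y_i$ lies between $0$ and $e(z_i)$, so $\mathbb Ey_i^2\le p_+\varepsilon_t^2$;
- $|y_i|\le2\sigma L+\sqrt M\varepsilon_t$;
- $y_i=e(z_i)$ whenever $|e(z_i)|\le\sqrt M\varepsilon_t$.

By (10), the fluctuation due to the $y_i$ is at most $CL^3(\sigma\nu_b+\varepsilon_t\mu_b/\sqrt M)$. Their bias is at most
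$$\mu_b\,\mathbb E|y_i-e(z_i)|\le\frac{\mu_b\,\mathbb Ee(z_i)^2}{\sqrt M\varepsilon_t}\le\frac{p_+\mu_b\varepsilon_t}{\sqrt M}.$$
A union bound over the blocks finishes the proof. ∎

We can now state the convergence result.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $n\ge P$ is large. There is an absolute constant $C_*$ such that each of the following holds except with negligible probability, uniformly in $s$.

(i) Under Schedule A,
$$\|\check G-\chi s\|^2\le C\Delta^2+C\inf_{R\le n,\ s'\in\mathcal T_R}\Big(\|\chi(s-s')\|^2+L^{C_*}\frac{RP}n\Big).$$
In addition, $\|\check G-\chi s\|^2\le C\Delta^2+CL^{C_*}P^2/n$.

(ii) Use Schedule B with $\varepsilon\ge n^{-A}$ for a fixed $A$. Suppose that for some $s'\in\mathcal T_R$,
$$n\ge L^{C_*}RP^{3/2},\qquad\varepsilon^2\ge L^{C_*}\Big(\Delta^2+\|\chi(s-s')\|^2+\frac{\sigma^2RP}n\Big).$$
Then $\|\check G-\chi s\|\le\varepsilon$.

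*Proof.* We derive one recursion for $e_t=\|G_t-g\|$ and use it in both parts. Fix $s'\in\mathcal T_R$, and take $Y$ from Proposition 1. Both $\Pi g$ and $\mathcal Kg$ are within $\Delta$ of $g$. By Lemma 1(ii), up to a negligible term,
$$\|Ug-Y\|\le\|\Pi g-\mathcal K(\chi s')\|\le2\Delta+\|\chi(s-s')\|.$$

Since $g$ vanishes outside $\mathcal D$,
$$UV_t=Ug+Z_t+U\big(\mathbf 1_{\mathcal D}(1-p/p_+)(G_t-g)\big),$$
and the last term has norm at most $\vartheta e_t$. On the event of Lemma 3, Fact 3 and (2) show that the distance from the thresholded array to $Ug$ is at most
$$\vartheta e_t+2\|Ug-Y\|+\Sigma_t,\qquad\text{where }\Sigma_t^2=8\sum_b\lambda_{b,t}^2\operatorname{rank}Y_b.$$

The map $U^*$ is non-expansive, and $\|U^*Ug-g\|$ is at most $\Delta$ plus a negligible term. The de la Vallée Poussin mean of $g$ that preserves degree $k$ lies in $\mathcal V$ and is within $\Delta$ of $g$. It is bounded by $3^4=81$, so it lies in $\mathcal C$. Hence the projection onto $\mathcal C$ adds at most $2\Delta$ to the error. Up to a negligible term,
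$$e_{t+1}\le\vartheta e_t+7\Delta+2\|\chi(s-s')\|+\Sigma_t.\tag{11}$$

(i) If $M<P$, both bounds follow from $e_t\le CL^4$. Otherwise, Proposition 1 and Lemma 2(i) give
$$\Sigma_t^2\lesssim R\Big(\frac PM+\frac{P^{3/2}}{M^2}\Big)\lesssim\frac{RP}n.$$
Iterate (11), and note that $\vartheta^{L^2}$ is negligible. The event of Lemma 3 does not depend on $s'$, so we may take the infimum.

For the second bound, repeat the argument with $Y=Ug$, so that the mismatch term is absent. The rank of a block is at most its smaller dimension, which is at most $P$. The array has $\lesssim P^2$ entries, so $\sum_bD_b\operatorname{rank}Y_b\lesssim P^2$. Hence $\Sigma_t^2\lesssim P^2/M+P^3/M^2\lesssim P^2/n$.

(ii) Now Lemma 2(i) gives
$$\Sigma_t^2\lesssim\frac{\sigma^2RP}n+\varepsilon_t^2\,\frac{RP^{3/2}}n.$$
For $C_*$ large enough, the terms in (11) other than $\vartheta e_t$ sum to at most $(1-\vartheta)\varepsilon_t/2$, including the negligible one. Thus $e_t\le\varepsilon_t$ implies $e_{t+1}\le\frac{1+\vartheta}2\varepsilon_t\le\varepsilon_{t+1}$, except with negligible probability. Since $e_0\le4\pi^2\le\varepsilon_0$ and $\varepsilon_{L^2}=\varepsilon$, induction completes the proof. ∎

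Part (i) also covers the uncertainty model of [1]. If the weight vector of every link is within distance $r$ of a nominal one, the mismatch is at most $Cr$ times the Euclidean norm of the pixel vector. Schedule A achieves the resulting bound without knowing $r$ or the nominal window.

## VI. Evaluation Against Optimal Baselines

We compare Algorithm 1 with two baselines: the best estimator that knows the window, and the best linear estimator. An estimator is *linear* if it has the form $F_0+\sum_i\tilde s_iF_i$, where the functions $F_i$ depend only on $z_1,\dots,z_n$. Kriging and kernel ridge regression with any fixed kernel are of this form, as is nearest-neighbor averaging.

The risk over a class is the supremum of $\mathbb E\|\check G-\chi s\|^2$. We use the classes
$$\mathcal S_\gamma=\{s\in\mathcal T_1:\ |s|\le1\text{ on }\mathcal D,\ \|\chi s\|_{H^\gamma(\mathbb T^4)}\le1\}.$$

The following lemma shows that $\gamma=3/2$ corresponds to the elliptical model with a square-integrable SLF. Fix $\eta$ and a link $z_*=(\mathbf m_*,\theta_*,c_*)$ with $\chi(z_*)>0$. Put $b_k(c)=\sqrt k\,h(k(c-c_*))$. Let $\Omega_{\theta,c}(\boldsymbol\xi)$ be the Fourier transform of (4) as a function of $\mathbf x-\mathbf m$.

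**Lemma 4.** For $\gamma\ge0$ and large $k$, the following is true.

(i) $|\Omega_{\theta,c}(\boldsymbol\xi)|\le C(1+|\boldsymbol\xi|)^{-3/2}$, and $\|\chi s_{f,w_\eta}\|_{H^\gamma}\le C\|f\|_{H^{\gamma-3/2}(\mathbb T^2)}$. The second bound also holds for the window $b_kw_\eta$ if $f$ has only frequencies $|\boldsymbol\xi|\ge k$.

(ii) For a large constant $C_0$, the sum $\sum_{k<|\boldsymbol\xi|\le C_0k}|\Omega_{\theta,c}(\boldsymbol\xi)|^2$ lies between $\kappa/k$ and $C/k$ on $\mathcal D$.

*Proof.* (i) For $c\in[c_0/2,2]$, the ellipse is the image of the unit disc under an invertible matrix that is smooth in $(\theta,c)$. By Fact 2, the derivatives of $\Omega$ of order $r$ in $(\theta,c)$ are $O((1+|\boldsymbol\xi|)^{r-3/2})$.

On $\mathcal D$, the field $e^{\mathrm i\boldsymbol\xi\cdot\mathbf x}$ produces the map $\Omega_{\theta,c}(\boldsymbol\xi)e^{\mathrm i\boldsymbol\xi\cdot\mathbf m}$. Multiply these maps by $b_k$, or by a fixed cutoff in $c$ that equals one on $[c_0,1]$. The products are orthogonal in $H^\gamma$. Their norms are $O((1+|\boldsymbol\xi|)^{\gamma-3/2})$ for integer $\gamma$, and by interpolation for all $\gamma\ge0$. Multiplication by $\chi$ is bounded on $H^\gamma$.

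(ii) The upper bound follows from (i). A small shift $\mathbf y$ changes the ellipse by a set of area at least $\kappa|\mathbf y|$. By Parseval's identity,
$$\sum_{\boldsymbol\xi}|\Omega_{\theta,c}(\boldsymbol\xi)|^2\,|e^{\mathrm i\boldsymbol\xi\cdot\mathbf y}-1|^2\ge\kappa|\mathbf y|.$$
The frequencies $|\boldsymbol\xi|\le k$ contribute at most $Ck|\mathbf y|^2$, and those beyond $C_0k$ at most $C/(C_0k)$. Take $|\mathbf y|$ to be a small multiple of $1/k$, and then take $C_0$ large. ∎

**Theorem 2.** Let $\gamma\ge3/2$ and $0\le\sigma\le1$, let Assumption 1 hold, and put
$$\mathcal R_n=(\sigma^2/n)^{\gamma/(\gamma+1)}+n^{-2\gamma/3}.$$
For large $n$, the following statements are true.

(i) Algorithm 1 with Schedule B, and with $k,\varepsilon$ chosen from $(n,\sigma,\gamma)$, has risk $\lesssim\mathcal R_n$ over $\mathcal S_\gamma$.

(ii) There is a window $w$, depending on $n$ and $\sigma$, such that every estimator has risk at least $\kappa\mathcal R_n$ over the maps in $\mathcal S_\gamma$ with window $w$. The lower bound $\kappa(\sigma^2/n)^{\gamma/(\gamma+1)}$ holds for the fixed window (4).

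(iii) Every linear estimator has risk at least $\kappa\big((\sigma^2/n)^{\gamma/(\gamma+2)}+n^{-\gamma/2}\big)$ over $\mathcal S_\gamma$.

*Proof.* (i) On $\mathcal S_\gamma$ we have $\Delta\le k^{-\gamma}$. Choose
$$k=\Big\lfloor\min\big\{(n/\sigma^2)^{1/(2\gamma+2)},\ n^{1/3}L^{-C_*}\big\}\Big\rfloor,\qquad\varepsilon^2=L^{C_*}\big(k^{-2\gamma}+\sigma^2P/n\big).$$
Then $\varepsilon^2\lesssim\mathcal R_n$, and Theorem 1(ii) applies with $s'=s$. On the exceptional event the error is at most $CL^4$.

(ii) Take the window $bw_\eta$ with $b=1$ or $b=b_k$. Let $f_1,\dots,f_N$ be the orthonormal sines and cosines with frequencies $k<|\boldsymbol\xi|\le C_0k$, so that $N$ is comparable to $k^2$. Let $s_j$ be the corresponding maps. Draw $x$ uniformly from the unit sphere of $\mathbb R^N$, and set
$$s=\kappa_0k^{3/2-\gamma}\sum_jx_js_j.$$
By Lemma 4(ii), $\sum_js_j^2$ is comparable to $b^2/k\le1$ on $\mathcal D$. Also $\|f\|_{\rm TV}\|w\|_\infty\le C\|b\|_\infty$, which is at most $n$ for the choices below. With Lemma 4(i), this gives $s\in\mathcal S_\gamma$ for a small constant $\kappa_0$.

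Let $\bar x$ be the posterior mean of $x$. We have $\sum_j\|\chi s_j\|^2\ge\kappa/k$. Using Lemma 4(i) with smoothness zero, the Bayes risk is
$$\mathbb E\|\chi s\|^2-\mathbb E\big\|\mathbb E[\chi s\mid\text{data}]\big\|^2\ge\kappa_0^2k^{-2\gamma}\big(\kappa-C\,\mathbb E|\bar x|^2\big).\tag{12}$$
It remains to make $\mathbb E|\bar x|^2$ small.

First let $b=1$ and $\sigma>0$. To bound $\mathbb E\bar x_j^2$, reveal everything about $x$ except the sign of $x_j$. By Jensen's inequality this can only increase the second moment. The posterior mean of the sign is $\tanh\Xi$, where $\Xi$ is conditionally Gaussian with mean $\pm S$ and variance $S$, and
$$S=\frac{\kappa_0^2k^{3-2\gamma}x_j^2}{\sigma^2}\sum_is_j(z_i)^2\le\frac{Cnk^{-2\gamma}x_j^2}{\sigma^2}.$$
The conditional mean of $\tanh^2\Xi$ is at most $\min(1,S+S^2)\le2S$. Since $\mathbb Ex_j^4\le3/N^2$, we get $\mathbb E|\bar x|^2\le Cnk^{-2\gamma-2}/\sigma^2$. Taking $k$ to be a large multiple of $(n/\sigma^2)^{1/(2\gamma+2)}$ in (12) gives the first term of $\mathcal R_n$.

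Now let $b=b_k$, and reveal the noiseless values. Only links with $|c-c_*|\le1/k$ carry information, and their expected number is at most $Cn/k$. They reveal the projection of $x$ onto a subspace whose dimension is at most their number. By symmetry, $\bar x$ equals this projection. Hence $\mathbb E|\bar x|^2\le Cn/k^3$. Taking $k$ to be a large multiple of $n^{1/3}$ gives the second term. We choose the window that gives the larger term.

(iii) We use a point absorber and an oscillating window inside the ellipse of (4). Choose $\mathbf x_*$ inside that ellipse for the link $z_*$, and off both of its axes. Choose $h_0\in C_c^\infty((0,\eta/2))$ that is nonzero at the value of $\ell-d$ for $(z_*,\mathbf x_*)$. For $\omega=(\omega_1,\omega_2,\mathbf x)$, define
$$s(z)=\kappa_0k^{-\gamma}h_0(\ell-d)\cos\big(k\Psi(z,\omega)+\alpha\big),\qquad\Psi=\omega_1d+\omega_2\ell.$$
This has the form (3) with $f=\boldsymbol\delta_{\mathbf x}$. Both endpoints are at distance at least $(\ell-d)/2$ from $\mathbf x$, so $\ell$ is uniformly smooth where $h_0\ne0$. Hence $s\in\mathcal S_\gamma$ for small $\kappa_0$.

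We check that $\Psi$ is non-degenerate at $z_*$ and $\omega_*=(0,1,\mathbf x_*)$. Let $\mathbf e,\mathbf u_1,\mathbf u_2$ be the unit vectors along $\mathbf x_1-\mathbf x_2$, $\mathbf x_1-\mathbf x$ and $\mathbf x_2-\mathbf x$. The gradient of $\Psi$ in the endpoints is
$$\omega_1(\mathbf e,-\mathbf e)+\omega_2(\mathbf u_1,\mathbf u_2).$$
Since $\mathbf x_*$ is off the major axis, the derivatives of this gradient in $\mathbf x$ span $(\mathbf u_1^\perp,0)$ and $(0,\mathbf u_2^\perp)$. Modulo that span, its derivatives in $(\omega_1,\omega_2)$ have determinant $\mathbf e\cdot(\mathbf u_1+\mathbf u_2)$. This is the difference of the cosines of the angles at $\mathbf x_1$ and $\mathbf x_2$ in the triangle $\mathbf x_1\mathbf x_2\mathbf x_*$. It is nonzero because $\mathbf x_*$ is off the minor axis.

Draw $\alpha$ uniformly from $\mathbb T$. Independently, draw $\omega$ from a density that is the square of a smooth bump near $\omega_*$. Let $0\le\chi_1\le1$ be a smooth bump near $z_*$, and put $g_1=\chi_1\chi s$. Multiplying an estimator by $\chi_1$ shows that it suffices to bound the error for $g_1$.

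The prior is centered, and $\mathbb E\|g_1\|^2\ge\kappa k^{-2\gamma}$. Fact 6 gives $\mathbb E\langle g_1,F\rangle^2\le Ck^{-2\gamma-4}\|F\|^2$ for every real $F$. By duality, every real random variable $y$ satisfies
$$\|\mathbb E[yg_1]\|^2\le Ck^{-2\gamma-4}\,\mathbb Ey^2.\tag{13}$$

Fix the links, and let $y_1,y_2,\dots$ be an orthonormal basis of the span of the random variables $\tilde s_1,\dots,\tilde s_n$. The smallest mean squared error of a linear estimator is
$$\mathbb E\|g_1\|^2-\sum_j\|\mathbb E[y_jg_1]\|^2.$$
By (13), the sum is at most $Cnk^{-2\gamma-4}$. The covariance matrix of the measurements dominates $\sigma^2I$. So for $\sigma>0$ the sum is also at most
$$\sigma^{-2}\sum_i\|\mathbb E[s(z_i)g_1]\|^2\le Cnk^{-4\gamma-4}/\sigma^2.$$
Take $k$ to be a large multiple of $\min\{n^{1/4},(n/\sigma^2)^{1/(2\gamma+4)}\}$. The error is then at least $\kappa k^{-2\gamma}$, as claimed. ∎

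For example, take $\gamma=3/2$ and a fixed positive noise level. The algorithm has squared error $n^{-3/5}$ up to logarithmic factors, and an estimator that knows the elliptical window cannot improve this exponent. A linear estimator that must handle every window cannot do better than $n^{-3/7}$.

## VII. Conclusions

Under Assumptions 1 and 2, A2A path loss maps with an unknown window can be learned online, in polynomial time and from a zero initialization. On Sobolev classes with $\gamma\ge3/2$, the worst-case error matches that of the best estimator that knows the window, up to logarithmic factors. The reason is that all confocal ellipses share one chirp, whose removal leaves low-rank blocks with about as many degrees of freedom as the map has pixels.

The analysis does not cover links at the boundary of the sampled set. Reducing the logarithmic factors and testing the method on measured data also remain open.
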